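# When Does ADMM with a Growing Penalty Keep the Sparsity of the MCP Model?

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimax concave penalty (MCP) is used in image restoration to make a transform $Wu$ exactly sparse, and the model is solved by ADMM with penalty parameters $\rho_k=\sigma^k\rho_0$. We ask whether the sparsity survives this growth, for an injective forward operator. Each zero pattern has a gap $\lambda$. If $\sigma<1/(1-\lambda)$, the iterates identify the pattern for large jumps, small noise and a large fidelity weight. If $\sigma>1/(1-\lambda)$, then for generic parameters and almost all data they never settle on it with unshrunk jumps. For exact subproblem solutions we also study the limit image, whose sparsity is governed by $\sqrt\lambda$ instead of $\lambda$. For the gradient, two flat zones with a common boundary of length $L$ force $\lambda\le128/L$. In $N\times N$ denoising with exact subproblem solutions, a large fidelity weight and polynomially small Gaussian noise, every fixed $\sigma>1$ therefore fails, with probability tending to one, to return a flat image on both sides of a sufficiently contrasted step edge of length $L\gg\log N$.

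**Keywords** Image restoration · Minimax concave penalty · ADMM · Sparsity · Friedrichs angle

## 1 Introduction

An image $\bar u$ is to be recovered from data $f=A\bar u+\eta$, where $A$ is linear and $\eta$ is noise. When $W\bar u$ is sparse, You, Jiao, Lu and Zeng [13] propose the model

$$\min_u\ \frac\mu2\|Au-f\|^2+\sum_{i=1}^m p(|(Wu)_i|),\qquad p(t)=\int_0^t\Big(\alpha-\frac r\beta\Big)_+dr, \tag{1}$$

where $p$ is the MCP of Zhang [14]. The kink of $p$ at the origin gives minimizers with exact zeros that persist under small noise [11], and its flat tail leaves large coefficients unshrunk. For $W=\nabla$ this means flat zones separated by sharp edges.

In [13], (1) is solved by the alternating direction method of multipliers (ADMM) with penalties $\rho_k=\sigma^k\rho_0$, and the experiments use $\sigma=1.2$ and $1.25$. The growth is what allows the analysis there to treat operators $W$ without full row rank. We ask what it costs. Which zero patterns can this algorithm return?

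Earlier work gives two kinds of information. With geometric growth the iterates converge under weak assumptions [3], but the limit need not be optimal [10, Theorem 3]. These results do not describe its zeros. With a fixed or convergent penalty, convex ADMM identifies the zero pattern of a nondegenerate solution in finitely many steps [8]. Its local rate is then governed by a Friedrichs angle [1, 4, 5, 8]. For fixed-penalty convergence on nonconvex problems, see [9]. With a fixed penalty the angle affects only the speed. We show that with geometric growth it restricts the images that can be produced.

Throughout, $A$ is injective and the algorithm starts from zero, as in [13]. We attach a gap $\lambda_Z\in(0,1]$ to each zero pattern $Z$.

First, for the gradient we prove $\lambda_Z\le128/L$ whenever two flat zones, of any shape, share $L$ edges (Theorem 1). The order is sharp.

Second, we show that $1/(1-\lambda_Z)$ is the critical growth factor for settling on $Z$ with unshrunk jumps (Theorem 2). Below it, this happens for large jumps, small noise and large $\mu$. Above it, for generic $(\sigma,\mu)$, it happens only for a null set of data, whatever the early iterations do.

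Last, we study the limit, which may be sparse even though the iterates never settle. Here the subproblems are solved exactly. For large jumps, small noise and large $\mu$, the limit keeps the pattern if $\sigma-1\le\sqrt{\lambda_Z/|Z|}/100$ (Theorem 3). In the other direction, let the noise be Gaussian, $\mu$ large and $\lambda_Z$ small. Then the probability of keeping the pattern while the jumps stay sharp contains a factor $\sigma^{-c/\lambda_Z}$ (Theorem 4). This gives the statement on long edges in the abstract (Corollary 1).

Section 2 introduces the gap and estimates it. Section 3 analyses the algorithm, and Section 4 gives examples and the application to denoising.

## 2 Zero Patterns of the MCP-Penalized Model

### 2.1 Model Settings

Let $W:\mathbb R^n\to(\mathbb R^s)^m$ be linear. We write $|v_i|$ for the Euclidean norm of a block, $\|\cdot\|$ for the Euclidean or operator norm, and $^+$ for the pseudoinverse. The *pattern* of $u$ is $\{i:(Wu)_i=0\}$.

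For a set $Z$ of blocks with complement $S$, let $I_Z,I_S$ be the coordinate projectors and $W_Z=I_ZW$. We assume $W_Z\neq0$. Let $P$ be the orthogonal projector onto $\operatorname{ran}W$, and put $Q=I-P$ and $\mathcal N=W\ker W_Z$.

**Definition 1** The gap and the critical factor of $Z$ are

$$\lambda_Z=\min_{u\notin\ker W_Z}\frac{\|W_Zu\|^2}{\operatorname{dist}(Wu,\mathcal N)^2},\qquad \sigma_Z=\frac1{1-\lambda_Z}\in(1,\infty]. \tag{2}$$

Thus $\lambda_Z$ is the least positive eigenvalue of $PI_ZP$. It is the squared sine of the Friedrichs angle between $\operatorname{ran}W$ and $\operatorname{ran}I_S$.

Let $u^*$ minimize $\|Au-f\|$ over $\ker W_Z$, and put $\xi^*=\mu(W_Z^*)^+A^*(f-Au^*)$. Both are linear in $f$, the vector $\xi^*$ is supported in $Z$, and

$$\mu A^*(Au^*-f)+W^*\xi^*=0. \tag{3}$$

If $\|\xi^*\|<\alpha$ and $|(Wu^*)_i|>\alpha\beta$ on $S$, then $u^*$ is a strict local minimizer of (1). Indeed, near $u^*$ the objective exceeds its value at $u^*$ by

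$$\frac\mu2\|A(u-u^*)\|^2+\sum_{i\in Z}\big[p(|(Wu)_i|)-\langle\xi_i^*,(Wu)_i\rangle\big].$$

So the model itself places no restriction on $\lambda_Z$.

### 2.2 The Gap for the Gradient

Let $W=\nabla$ be the forward difference operator on a periodic rectangular grid. A block is either one edge (anisotropic case) or the two forward edges of a pixel (isotropic case). The *flat zones* of $Z$ are the connected components of the graph whose edges are those of the blocks in $Z$. Then $\ker W_Z$ consists of the images that are constant on each zone.

**Theorem 1** *If two distinct flat zones of $Z$ are joined by $L$ grid edges, then $\lambda_Z\le128/L$.*

The test function below is a discrete version of those used by Korevaar [7] to bound eigenvalues on surfaces.

*Proof* We may assume $L>128$. Call the zones $\Omega_1,\Omega_2$. For $x\in\Omega_1$ let $\nu(x)\le4$ count the edges from $x$ to $\Omega_2$, so that $\nu$ has total mass $L$. A square will mean the image on the grid of a square in $\mathbb Z^2$.

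Let $r\ge1$ be the largest integer such that every square of side $r$ has mass at most $L/12$. Choose a square $\Omega$ of side $r+1$ with larger mass, and set $\varphi=(1-\operatorname{dist}_\infty(\cdot,\Omega)/r)_+$. Nine squares of side $r$ cover the support of $\varphi$. Hence

$$\nu\{\varphi=1\}\ge L/12,\qquad \nu\{\varphi=0\}\ge L/4.$$

The function $\varphi$ changes, by $1/r$, only across the boundaries of squares of sides $r+1,r+3,\dots,3r-1$. These boundaries contain at most $8r^2$ edges, so $\|\nabla\varphi\|^2\le8$.

Take $u=\varphi\,1_{\Omega_1}$. Every edge of $Z$ lies within a zone, so $\|W_Zu\|^2\le8$. Any $w\in\ker W_Z$ has a constant jump $c$ between the two zones, and therefore

$$\|\nabla(u-w)\|^2\ge\sum_x\nu(x)(\varphi(x)-c)^2\ge\frac L{12}(1-c)^2+\frac L4c^2\ge\frac L{16}.$$

The claim follows from (2). □

## 3 Sparsity of the Algorithm

### 3.1 The Iteration

Let $\sigma>1$, $\rho_k=\sigma^k\rho_0$ and $v^0=\xi^0=0$. Step $k$ of Algorithm 1 in [13] is

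$$\begin{aligned}
&(\mu A^*A+\rho_kW^*W)u^{k+1}=\mu A^*f+W^*(\rho_kv^k-\xi^k),\\
&y^k=Wu^{k+1}+\xi^k/\rho_k,\qquad v^{k+1}=T_k(y^k),\qquad \xi^{k+1}=\rho_k(y^k-v^{k+1}).
\end{aligned} \tag{4}$$

With $\kappa_k=\beta_k/(\beta_k-1)$ and $b_k=\alpha\beta_k/\rho_k$, the map $T_k$ acts on each block by

$$T_k(y)=\begin{cases}0,&|y|\le\alpha/\rho_k,\\ \kappa_k\big(y-\frac{\alpha}{\rho_k}\frac y{|y|}\big),&\alpha/\rho_k<|y|\le b_k,\\ y,&|y|>b_k.\end{cases}$$

There are two versions.

- The *exact rule* is $\beta_k=\beta\rho_k$, where we assume $\beta\rho_0>1$. It solves the $v$-subproblem, so $\xi_i^k\in\partial p(|\cdot|)(v_i^k)$ for $k\ge1$.
- The *fixed rule* is $\beta_k=\beta>1$. This is the explicit formula (18) of [13].

In both cases $|\xi_i^k|\le\alpha$, $\kappa_k\le\kappa_0$ and $b_k\le b_0$.

Put $w=A^+f$, $\tau_k=\mu/\rho_k$, $G=W(A^*A)^{-1}W^*$ and

$$J(\tau)=(\tau+G)^{-1}P,\qquad M(\tau)=GJ(\tau)=P-\tau J(\tau),\qquad M_k=M(\tau_k).$$

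The function $J$ is analytic on $[0,\infty)$, with $\|J(\tau)\|\le\|G^+\|$. Also $0\le M(\tau)\le I$ and $\|M(\tau)\|\le\|G\|/\tau$. Diagonalizing $M=M(\tau)$ gives

$$\|Ma+(I-M)b\|^2\le\|a\|^2+\|b\|^2. \tag{5}$$

The first line of (4) reads $u^{k+1}-w=(A^*A)^{-1}W^*J(\tau_k)(v^k-\xi^k/\rho_k-Ww)$. Hence

$$y^k-Ww=M_k(v^k-Ww)+(I-M_k)\xi^k/\rho_k. \tag{6}$$

As in [3], the iterates converge. Indeed, (6) shows that $v^k$ is bounded. Since $Qv^k=O(1/\rho_k)$, it then gives $v^{k+1}-v^k=O(1/\rho_k)$. Thus $u^k\to u^\infty$ and $v^k,y^k\to Wu^\infty$. We neither claim nor use that $u^\infty$ is stationary.

**Definition 2** The algorithm *identifies* $Z$ if $Z$ is the zero set of $Wu^\infty$ and of $v^k$ for all large $k$. Step $k$ is a *$Z$-step* if $v^{k+1}=I_Sy^k$. The algorithm *locks on* $Z$ if all sufficiently late steps are $Z$-steps.

Under the fixed rule $b_k\to0$, so identification implies locking. Under the exact rule it does so whenever the nonzero blocks of $Wu^\infty$ exceed $\alpha\beta$.

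Positive results are stated in the following regime.

**(R)** $f=A\bar u+\eta$, the image $\bar u$ has pattern $Z$, and $|(W\bar u)_i|>b_0$ on $S$. We put $\omega=1/\mu+\mu\|\eta\|$.

Under (R), constants $C$ and the meaning of "small $\omega$" may depend on everything except $\mu,\eta,k$. In particular $\|u^*-\bar u\|+\|\xi^*\|\le C\omega$ for small $\omega$.

### 3.2 Identification of the Pattern

**Theorem 2** *Fix either rule, and fix $A,W,\alpha,\beta,\rho_0$.*

*(i) If $\sigma<\sigma_Z$, (R) holds and $\omega$ is small, then the algorithm identifies $Z$ and every step is a $Z$-step.*

*(ii) For all but countably many $\sigma>1$, and then for all but countably many $\mu>0$, the following holds for almost every $f$: the algorithm locks on no $Z$ with $\sigma_Z<\sigma$.*

We prepare the proof with two lemmas. Put $E^k=v^k-Wu^*$, $\Xi^k=\xi^k-\xi^*$ and $z^k=\rho_k(y^k-Wu^*)-\xi^*$. By (3) and (4),

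$$z^k=\rho_kE^{k+1}+\Xi^{k+1}=\rho_kM_kE^k+(I-M_k)\Xi^k. \tag{7}$$

If step $k$ is a $Z$-step, then $\rho_kE^{k+1}=I_Sz^k$ and $\Xi^{k+1}=I_Zz^k$. Consequently

$$z^{k+1}=B(\tau_{k+1})z^k,\qquad B(\tau)=\sigma M(\tau)I_S+(I-M(\tau))I_Z. \tag{8}$$

By (5), $\|B(\tau)\|\le\sigma$. Since $B(\tau)-B(0)=-\tau J(\tau)(\sigma I_S-I_Z)$, any solution of (8) for $k\ge K$ satisfies

$$z^{k+1}=B(0)z^k+r^k,\qquad r^k\in\operatorname{ran}P,\qquad\|r^k\|\le\tau_K\|G^+\|\,\|z^K\|. \tag{9}$$

**Lemma 1** *The space $(\mathbb R^s)^m$ is an orthogonal sum of the following subspaces, each invariant under $P$ and $I_Z$:*

- *$\mathcal N$, on which $B(0)=\sigma I$;*
- *$\ker P\cap\operatorname{ran}I_Z$, on which $B(0)=I$;*
- *a subspace on which $B(0)=0$;*
- *planes, one for each eigenvalue $\lambda\in(0,1)$ of $PI_ZP$, counted with multiplicity.*

*On such a plane, both eigenvalues of $B(0)$ have modulus below $1$ if $\sigma(1-\lambda)<1$, and above $1$ if $\sigma(1-\lambda)>1$.*

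*Proof* This is the canonical decomposition for two projectors [6]. It consists of the four intersections of their ranges and kernels, and of planes. Each plane has an orthonormal basis $e\in\operatorname{ran}I_Z$, $e'\in\operatorname{ran}I_S$, in which $P$ projects onto $\sqrt\lambda\,e+\sqrt{1-\lambda}\,e'$. There $B(0)=\sigma PI_S+QI_Z$ has the matrix

$$D=\begin{pmatrix}1-\lambda&\sigma\sqrt{\lambda(1-\lambda)}\\-\sqrt{\lambda(1-\lambda)}&\sigma(1-\lambda)\end{pmatrix}.$$

Its characteristic polynomial is $x^2-(\sigma+1)(1-\lambda)x+\sigma(1-\lambda)$, which equals $\lambda>0$ at $x=1$. So the roots are either complex conjugate, or positive and on the same side of $1$. Their product is $\sigma(1-\lambda)$. □

**Lemma 2** *Assume (R), let $\sigma>1$ be arbitrary, and let $k_1$ be the last index with $\tau_k\ge1$. If $\omega$ is small, then steps $0,\dots,k_1$ are $Z$-steps and $\|z^k\|\le C\omega$ for $k\le k_1$.*

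*Proof* We have $\rho_ky^k=z^k+\xi^*$ on $Z$ and $y^k=Wu^*+z^k/\rho_k$ on $S$. So for small $\omega$, step $k$ is a $Z$-step whenever

$$\|I_Zz^k\|+\|z^k\|/\rho_k\le C\omega. \tag{10}$$

By (7), $\|z^0\|\le\rho_0\|M_0\|\|Wu^*\|+\|\xi^*\|\le C\omega$. Moreover $\|B(\tau)\|\le1+\sigma\|G\|/\tau$ and $\sum_{k\le k_1}1/\tau_k\le\sigma/(\sigma-1)$. Induction completes the proof. □

*Proof (of Theorem 2)* (i) Continue from $k_1$, noting that $\tau_{k_1}<\sigma$. As long as the steps are $Z$-steps, $\|z^k\|/\rho_k$ does not increase, and (9) holds with $\|r^k\|\le C\omega$.

The component of $z^k$ in $\ker P\cap\operatorname{ran}I_Z$ is constant, because $r^k\in\operatorname{ran}P$. The component in $\mathcal N$ is annihilated by $I_Z$. On the remaining subspaces $B(0)$ has spectral radius below $1$, so those components stay $O(\omega)$. Thus (10) persists, with a constant independent of $k$. Also $\|v^k-W\bar u\|\le C\omega$ for $k\ge1$, which gives identification.

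(ii) Fix $Z$ with $\sigma_Z<\infty$, and let $\sigma>\sigma_Z$. Take a plane of Lemma 1 with $\lambda=\lambda_Z$, and let $F$ be the orthogonal projector onto it. We proceed in three steps.

*Step 1. Locking imposes a linear constraint.* In the manner of the theory of $q$-difference equations [2], define

$$\Lambda(\sigma,\tau)=\lim_{j\to\infty}D^{-j}F\,B(\tau\sigma^{-j})\cdots B(\tau\sigma^{-1}).$$

By (9), consecutive terms differ by $O(\|D^{-j}\|)$, which decays exponentially. For any $\epsilon>0$, the same estimate holds with an extra factor $(1+\epsilon)^j$ in a small enough complex neighbourhood of $(\sigma,\tau)$. Hence $\Lambda$ is real analytic on $(\sigma_Z,\infty)\times(0,\infty)$.

Suppose that all steps from $K$ on are $Z$-steps. Then $I_Zz^k=\Xi^{k+1}$ is bounded, and so is $\langle e,z^k\rangle$. By (9), $Fz^{k+1}=DFz^k+O(1)$. The upper right entry of $D$ is nonzero, so $\langle e',z^k\rangle$ is bounded too. Therefore

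$$\Lambda(\sigma,\tau_K)z^K=0. \tag{11}$$

*Step 2. Reduction to a linear run.* An *itinerary* prescribes one of the three branches of $T_k$ for every block and every $k<K$. Following the prescribed formulas defines $z^K$ as an analytic function of $f$, on the open set where each vector to be normalized is nonzero. Deleting the terms $\alpha y/(\rho_k|y|)$ gives a linear map $f\mapsto\Psi f$. The matrix $\Psi$ is analytic in $(\sigma,\mu)$.

Suppose that (11) holds on a set of positive measure of data with this itinerary. By analyticity it holds, for the prescribed formulas, on an open set. Fix $f$ in that set and consider the data $tf$.

If $y:\mathbb R\to\mathbb R^s$ is analytic and $y(1)\ne0$, then the germ of $y/|y|$ at $t=1$ continues to an analytic unit vector on all of $\mathbb R$. To see this, write $y=(t-t_0)^j\tilde y$ at each zero $t_0$, with $\tilde y(t_0)\ne0$, and continue by $\pm\tilde y/|\tilde y|$.

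By induction on $k$, the germ of $z^K(tf)$ therefore continues to $\mathbb R$, and the continuation is $t\Psi f+O(1)$. Identity (11) continues with it. Letting $t\to\infty$ gives $\Lambda\Psi f=0$. This holds for an open set of $f$, so

$$\Lambda(\sigma,\tau_K)\Psi(\sigma,\mu)=0. \tag{12}$$

*Step 3. Equation (12) is not an identity in $(\sigma,\mu)$.* Take $f=Aw$ with $Ww=Pe'$, put $\mu=\rho_0\sigma^{K+1/2}$, and let $\sigma\to\infty$. Then $M_k\to0$ for $k\le K$, while $M_{K+1}\to P$.

In the linear run, $\|v^k\|\le\kappa_0\|y^{k-1}\|$ and $\xi^k/\rho_k=(y^{k-1}-v^k)/\sigma$. So (6) gives $y^k\to Ww$ for $k\le K$. Define $z^{K+1},z^{K+2},\dots$ from $z^K=\Psi f$ by (8). Since $\xi^*/\rho_K=O(\sigma^{1/2})$ and $Wu^*\in\mathcal N$, we obtain

$$\frac{z^{K+1}}{\rho_{K+1}}\to PI_SW(w-u^*),\qquad \frac{\langle e',z^{K+1}\rangle}{\rho_{K+1}}\to(1-\lambda)^2.$$

The form of $D/\sigma$ shows that $D$ has an eigenvalue $x_\sigma\sim\sigma(1-\lambda)$ with a unit left eigenvector $\ell_\sigma\to e'$. Apply (9) from the index $K+1$, where $\tau_{K+1}=\sigma^{-1/2}$. Summing the increments gives

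$$x_\sigma\langle\ell_\sigma,\Lambda z^K\rangle=\langle\ell_\sigma,z^{K+1}\rangle+O(\sigma^{-1/2}\|z^{K+1}\|).$$

This is nonzero for large $\sigma$.

The left side of (12) is thus a nonzero analytic function on $(\sigma_Z,\infty)\times(0,\infty)$. It vanishes identically in $\mu$ for at most countably many $\sigma$. For any other $\sigma$ it vanishes at no more than countably many $\mu$. There are only countably many choices of $Z$, $K$ and the itinerary, so (ii) follows. □

### 3.3 Sparsity of the Limit

Theorem 2 does not decide whether $u^\infty$ is sparse, since a block of $v^k$ may oscillate and still tend to zero. This does happen. In this subsection we use the exact rule.

**Theorem 3** *Assume (R) and $\sigma-1\le\frac1{100}\sqrt{\lambda_Z/|Z|}$. If $\omega$ is small, then $u^\infty$ has pattern $Z$.*

The proof uses an energy with a small cross term, as in hypocoercivity [12].

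*Proof* Write $\lambda=\lambda_Z$, $\theta=\sqrt{\lambda/|Z|}$ and $R=\alpha\sqrt{|Z|}$.

Suppose $k\ge k_1$ and $\|z^k\|/\rho_k\le C\omega$, as holds at $k_1$ by Lemma 2. Then $\|y^k-W\bar u\|\le C\omega$. Hence $\xi^{k+1}$ vanishes on $S$, and $|v_i^{k+1}|\le\alpha\beta/2$ on $Z$. It follows that

$$\|\xi^{k+1}\|\le R,\qquad \langle v_i^{k+1},\xi_i^{k+1}\rangle\ge\tfrac\alpha2|v_i^{k+1}|\quad(i\in Z). \tag{13}$$

As $\|\xi^*\|\le\alpha/2$, we get $\langle E^{k+1},\Xi^{k+1}\rangle\ge0$. By (5) and (7), $\|z^{k+1}\|\le\sigma\|z^k\|$. So these facts hold for every $k\ge k_1$, and $\tau_k\|z^k\|\le C\omega$. In particular $(Wu^\infty)_i\ne0$ on $S$.

Let $\Pi$ be the orthogonal projector onto $\mathcal N^\perp$. Put $V^k=\rho_{k-1}\Pi v^k$ and $x^k=PV^k$. Substitute $M_k=P-\tau_kJ(\tau_k)$ in (7) and apply $\Pi$. For $k>k_1$ this gives

$$V^{k+1}+\xi^{k+1}=\sigma x^k+Q\xi^k+g^k,\qquad\|g^k\|\le C\omega, \tag{14}$$

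where $x^k$ and $g^k$ lie in $\operatorname{ran}P\cap\mathcal N^\perp=\operatorname{ran}(PI_Z)$. Taking squared norms and using (13), we find

$$\|x^{k+1}\|^2+\|\xi^{k+1}\|^2+\alpha\|I_ZV^{k+1}\|\le\|\sigma x^k+g^k\|^2+\|\xi^k\|^2. \tag{15}$$

Let $\zeta^k=(PI_Z)^+x^k$. This vector is supported in $Z$, with $P\zeta^k=x^k$ and $\|\zeta^k\|\le\|x^k\|/\sqrt\lambda$. Define

$$\psi_k=\langle\zeta^k,Q\xi^k\rangle,\qquad\Phi_k=\|x^k\|^2+\|\xi^k\|^2-\tfrac\theta4\psi_k.$$

Note that $|\theta\psi_k/4|\le R^2$ if $\|x^k\|\le4R$. We prove by induction that $\Phi_k\le5R^2$ and $\|x^k\|^2\le6R^2$. Both hold at $k_1+1$ by Lemma 2.

Assume them at $k$. The two components of (14) are

$$x^{k+1}=\sigma x^k-P\xi^{k+1}+g^k,\qquad QV^{k+1}=-Q(\xi^{k+1}-\xi^k).$$

The first gives $\|x^{k+1}\|\le4R$ and $\|\zeta^{k+1}-\zeta^k\|\le1.04R+C\omega$. The second then gives

$$\begin{aligned}\psi_{k+1}-\psi_k&=\|x^{k+1}\|^2-\langle\zeta^{k+1},V^{k+1}\rangle+\langle\zeta^{k+1}-\zeta^k,Q\xi^k\rangle\\&\ge\|x^{k+1}\|^2-\frac{4R}{\sqrt\lambda}\|I_ZV^{k+1}\|-1.04R^2-C\omega.\end{aligned}$$

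Combine this with (15). Since $\theta R/\sqrt\lambda=\alpha$, the terms containing $I_ZV^{k+1}$ cancel. Since $16(\sigma^2-1)\le0.33\,\theta$, we are left with

$$\Phi_{k+1}-\Phi_k\le0.33\,\theta R^2-\tfrac\theta4\big(\|x^{k+1}\|^2-1.04R^2\big)+C\omega.$$

If $\|x^{k+1}\|^2\ge3R^2$, this is negative for small $\omega$. Otherwise $\Phi_{k+1}\le5R^2$ directly. In either case $\Phi_{k+1}\le5R^2$, and so $\|x^{k+1}\|^2\le6R^2$.

Thus $\rho_{k-1}P\Pi v^k$ is bounded, and $Wu^\infty\in\mathcal N$. □

For the opposite direction, put

$$\Theta=\sum_{k\ge0}\frac1{\rho_k},\qquad\Gamma=e^{4\kappa_0^2\Theta/\beta},\qquad\gamma=1-\sigma^{-2},\qquad h_0=\alpha\min\{\beta,128\,\Gamma\Theta\}.$$

These constants do not depend on $A$, $W$ or $\mu$, and $h_0\to0$ as $\rho_0\to\infty$. We say that a set $S$ of blocks *stays sharp* if $|v_i^k|\ge h_0$ for all $i\in S$ and $k\ge1$.

**Theorem 4** *Let $\mu\ge4\sqrt\Gamma\rho_0\|G\|$ and $0<\lambda\le\gamma/(16\Gamma)$. Let $S$ be a set of blocks, $\mathcal F$ a subspace of images, and $d$ an image with*

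$$\|Wd\|=1,\qquad\|W_{S^c}d\|^2\le\lambda,\qquad\operatorname{dist}(Wd,W\mathcal F)\ge3/4.$$

*If $f$ is Gaussian with any mean and covariance $\varepsilon^2I$, then for every $r\ge0$,*

$$\mathbb P\big(S\text{ stays sharp and }\operatorname{dist}(Wu^\infty,W\mathcal F)\le r\big)\le\frac{7\|Ad\|}\varepsilon\Big(r+\alpha\sqrt m\,\Theta\,\sigma^{2-\gamma/(8\Gamma\lambda)}\Big).$$

By (2), a suitable $d$ exists when $\mathcal F=\ker W_Z$, $S=Z^c$ and $\lambda\ge\lambda_Z$. For $\sigma\le2$ and bounded $\Gamma$, the last factor is then of the form $\exp(-c(\sigma-1)^2/\lambda)$, up to a constant. So the same power $\sqrt\lambda$ appears in Theorems 3 and 4.

The idea of the proof is that the algorithm needs about $1/\lambda$ steps to remove noise in the direction $d$. By then the penalty is so large that the iterates can hardly move.

*Proof* Suppose that the event occurs for both $f$ and $f+tAd$, with $t>0$. Write $\delta$ for the difference between the two runs. In this proof, put

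$$E^k=\delta v^k-tWd,\qquad X^k=\delta\xi^k/\rho_{k-1},\qquad Y^k=\delta y^k-tWd=E^{k+1}+X^{k+1}.$$

By (6), $Y^0=-tM_0Wd$, and $Y^k=M_kE^k+(I-M_k)X^k/\sigma$ for $k\ge1$. Let $q_0=\|Y^0\|^2\le t^2/(16\Gamma)$, and let $q_k=\|E^k\|^2+\sigma^{-2}\|X^k\|^2$ for $k\ge1$. By (5), $\|Y^k\|^2\le q_k$. Writing $E,X$ for $E^{k+1},X^{k+1}$, we get

$$q_{k+1}\le q_k-2\langle E,X\rangle-\gamma\|X\|^2. \tag{16}$$

We estimate the inner product separately on $S^c$ and on $S$.

The function $p(|\cdot|)+|\cdot|^2/(2\beta)$ is convex. So $\langle\delta v_i,\delta\xi_i\rangle\ge-|\delta v_i|^2/\beta$, and $T_k$ is $\kappa_0$-Lipschitz on each block. Hence $\|I_{S^c}\delta v^{k+1}\|\le\kappa_0(\|Y^k\|+t\sqrt\lambda)$, and

$$-2\langle I_{S^c}E,X\rangle\le\frac{4\kappa_0^2}{\beta\rho_k}(q_k+\lambda t^2)+2t\sqrt\lambda\|X\|,\qquad 2t\sqrt\lambda\|X\|\le\frac{\lambda t^2}\gamma+\gamma\|X\|^2.$$

If $h_0=\alpha\beta$, both multipliers vanish on $S$. Otherwise, let $\pi$ be the projection onto the unit ball. On $S$ we have $\xi_i=\alpha\pi(v_i/h_0)-\alpha\pi(v_i/(\alpha\beta))$. This expression is Lipschitz in $v_i$ with constant $2\alpha/h_0=1/(64\Gamma\Theta)$. In both cases

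$$\|I_SX\|\le\frac{\|I_SE\|+t}{64\Gamma\Theta\rho_k}.$$

If $q_k\le t^2/4$, then $E=Y^k-X$ gives $\|I_SE\|\le t$. Therefore $-2\langle I_SE,X\rangle\le t^2/(16\Gamma\Theta\rho_k)$.

As long as $q_k\le t^2/4$, inequality (16) thus yields

$$q_{k+1}+\lambda t^2\le\Big(1+\frac{4\kappa_0^2}{\beta\rho_k}\Big)(q_k+\lambda t^2)+\frac{\lambda t^2}\gamma+\frac{t^2}{16\Gamma\Theta\rho_k}.$$

By induction, $q_k\le t^2\big(\frac18+\Gamma(k+1)\lambda/\gamma\big)\le t^2/4$ for all $k\le K$, where $K=\lfloor\gamma/(8\Gamma\lambda)\rfloor-1\ge1$.

For $k\ge K$ we use only $\|\delta\xi^k\|\le2\alpha\sqrt m$, which gives $\|E^{k+1}\|\le\|E^k\|+4\alpha\sqrt m/\rho_k$. On the other hand, the event implies $\lim\|E^k\|\ge3t/4-2r$. Hence

$$t\le8r+16\alpha\sqrt m\,\Theta\,\sigma^{-K}.$$

So the event meets each line parallel to $Ad$ in a set of diameter at most $\|Ad\|$ times this bound. The conditional density of $f$ on such a line is at most $1/(\sqrt{2\pi}\varepsilon)$. Since $K\ge\gamma/(8\Gamma\lambda)-2$, the theorem follows. □

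## 4 Examples

**Example 1 (Frames)** If $W$ has full row rank, then $P=I$ and $\sigma_Z=\infty$, so the growth factor never obstructs locking in regime (R). Now let $s=1$, and let $W$ be an equal-norm tight frame with redundancy $r=m/n>1$. A single zero coefficient has $\lambda_Z=P_{ii}=1/r$, so $\sigma_Z=r/(r-1)$.

For large $r$, the range $1/(r-1)<\sigma-1\le1/(100\sqrt r)$ is nonempty. In this range, take the exact rule, regime (R) with small $\omega$, and generic parameters. For almost every such $f$ the limit has pattern $Z$, but the iterates never identify it.

**Example 2 (Lengths of edges)** Let $W=\nabla$. By Theorems 1 and 2, for generic parameters and almost every $f$, the algorithm can lock only on patterns in which any two flat zones share at most $128\sigma/(\sigma-1)$ edges.

To see that the order is sharp, take the isotropic gradient on an $N\times N$ grid, with $N\ge4$ even. Let $\bar u$ take one value on the rows $1,\dots,N/2$ and another on the remaining rows. Then $L=2N$, and for an absolute constant $c>0$,

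$$c/N\le\lambda_Z\le\pi^2/(2N).$$

For the upper bound, take $u(i,j)=\pm\cos(2\pi j/N)$, with opposite signs on the two bands. Then $\|W_Zu\|^2\le2\pi^2$, and the edges between the bands give $\operatorname{dist}(\nabla u,\mathcal N)^2\ge4N$.

For the lower bound, subtract from $u$ its mean on each band. Let $\mathcal E$ be the sum of squared differences within the bands. Each edge within a band that is missing from $Z$ closes a unit square with three edges of $Z$, so $\mathcal E\le C\|W_Zu\|^2$. Cauchy–Schwarz along columns and the Poincaré inequality on each band give, for every row $i$,

$$\sum_ju(i,j)^2\le\frac4N\|u\|^2+N\mathcal E\le CN\mathcal E.$$

Hence $\|\nabla u\|^2\le CN\|W_Zu\|^2$, as required.

For $N=256$ the upper bound gives $\sigma_Z<1.02$. This is far below the factors $1.2$ and $1.25$ used in [13].

**Example 3 (Denoising)** Let $A=I$, let $W$ be the isotropic gradient on an $N\times N$ grid, and use the exact rule. Here the condition that the edges stay sharp can be verified uniformly in $N$. We write $\|\cdot\|_\infty$ for the largest block norm.

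**Corollary 1** *Fix $\alpha,\beta,\rho_0$, any $\sigma>1$, and $h_1\ge h>h_0+2\alpha/\rho_0$. There are $\mu_0,c,C>0$, depending only on these numbers, with the following property. Let $\mu\ge\mu_0$, $\|\nabla\bar u\|_\infty\le h_1$ and $f=\bar u+\eta$, where $\eta\sim N(0,\varepsilon^2I)$. Assume one of the following.*

*(a) All nonzero blocks of $\nabla\bar u$ have norm at least $h$, and two flat zones of its pattern $Z$ share $L$ edges. Put $\mathcal F=\ker W_Z$.*

*(b) The image $\bar u$ is constant on each of two disjoint squares of side $L+1$ that meet along a side, with values at least $h$ apart. Let $\mathcal F$ be the space of images that are constant on each of the two squares.*

*Then*

$$\mathbb P(u^\infty\in\mathcal F)\le CN^2\big(\varepsilon^{-1}e^{-cL}+e^{-c/\varepsilon^2}\big).$$

For $\varepsilon=N^{-a}$ with fixed $a>0$, the bound tends to zero when $L/\log N\to\infty$.

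The failure is due to the algorithm. In case (a), let $\mu$ be fixed, $a>3$ and $h>\alpha\beta$. The Poincaré inequality on each zone gives $\|W_Z^+\|\le N^2$, so $\|\xi^*\|\le\mu N^2\|\eta\|$, which tends to zero in probability. By Section 2.1, with probability tending to one the model has a strict local minimizer with pattern exactly $Z$.

The proof needs one more estimate.

**Lemma 3** *In the setting of this example, $\|\nabla u^{k+1}-\nabla f\|_\infty\le C\mu^{-1/2}(1+\|\nabla f\|_\infty)$ for all $k\ge0$, where $C$ depends only on $\alpha,\rho_0,\sigma$.*

*Proof* Operator norms in this proof are induced by the maximum norms. Let $\Delta=W^*W$ and $R_k=\tau_k(\tau_k+\Delta)^{-1}$. The operator $R_k$ is convolution with a probability kernel. Put $U_{j,k}=\prod_{i=j}^k(I-R_i)$, with empty products equal to $I$.

For $k>j$ we have $R_k(I-R_j)=\sigma^{j-k}R_j(I-R_k)$, and hence

$$U_{j,k}=U_{j,k-1}-\sigma^{j-k}R_jU_{j+1,k}.$$

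Induction on $k-j$ gives $\|U_{j,k}\|\le2\prod_{i\ge1}(1+\sigma^{-i})$.

The heat kernel on $\mathbb Z$ is unimodal with maximum $O(t^{-1/2})$, so its first difference has $\ell^1$ norm $O(t^{-1/2})$. Taking products and periodizing gives $\|We^{-t\Delta}\|\le Ct^{-1/2}$. Since $R_l=\int_0^\infty\tau_le^{-\tau_lt}e^{-t\Delta}dt$, we obtain $\|WR_l\|\le C\sqrt{\tau_l}$. Therefore

$$\|M_k\cdots M_l\|=\tau_l^{-1}\|WR_lU_{l+1,k}W^*\|\le C\sqrt{\rho_l/\mu}.$$

By (4) and (6), $Wu^1-Wf=-M_0Wf$, and for $k\ge1$,

$$Wu^{k+1}-Wf=M_k(Wu^k-Wf+a^k),\qquad\|a^k\|_\infty\le C/\rho_k.$$

Iterate this identity and sum $\rho_l^{-1/2}$. □

*Proof (of Corollary 1)* For bounded $L$ the claim is trivial after enlarging $C$, so let $L$ be large.

In case (a), take $S=Z^c$ and $\lambda=128/L$. By Theorem 1, a minimizer in (2) gives an admissible $d$, after subtracting an element of $\ker W_Z$ and normalizing.

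In case (b), we may place the squares at $\{-L,\dots,0\}\times\{0,\dots,L\}$ and $\{1,\dots,L+1\}\times\{0,\dots,L\}$. Let $S=\{(0,j):0\le j\le L\}$. Put

$$d(i,j)=\Big(1-\frac{i-1}L\Big)\sin\frac{2\pi j}L$$

on the second square, and $d=0$ elsewhere. Then $\|W_Sd\|^2=L/2$ and $\|W_{S^c}d\|^2\le21$. The jumps of $d$ across $S$ sum to zero, while those of an element of $\mathcal F$ are constant. So $\operatorname{dist}(Wd,W\mathcal F)\ge\|W_Sd\|$. After normalization, $d$ is admissible with $\lambda=42/L$.

In both cases we may subtract the mean of $d$, so that $\|d\|\le N$. Also $m=N^2$ and $\|G\|\le8$.

Finally, $|v_i^{k+1}|\ge|(\nabla u^{k+1})_i|-2\alpha/\rho_0$. By Lemma 3, there are $\mu_0$ and $\delta>0$, independent of $N$, such that $S$ stays sharp whenever $\mu\ge\mu_0$ and $\max_x|\eta(x)|\le\delta$. The latter condition fails with probability at most $2N^2e^{-\delta^2/(2\varepsilon^2)}$. Now apply Theorem 4 with $r=0$. □

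## 5 Conclusion

When $W$ lacks full row rank, a geometrically growing penalty restricts the sparsity that ADMM can deliver. Locking on a pattern has the critical factor $1/(1-\lambda_Z)$. For the exact rule, our conditions for keeping and for losing the pattern in the limit both involve $\sqrt{\lambda_Z}$. For the gradient the gap is at most of order $1/L$, so long edges require slow growth.

The results have some limits. Theorem 2 leaves out $\sigma=\sigma_Z$ and an exceptional set of parameters, so it does not certify a prescribed pair $(\sigma,\mu)$. Theorems 3 and 4 are not proved for the fixed rule, and their ranges are separated by a factor $\sqrt{|Z|}$ and a logarithmic term. The constants in Corollary 1 make it an asymptotic statement.
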